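\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xd}{x^{\dagger}}
\DeclareMathOperator{\Range}{Rg}
\DeclareMathOperator{\spn}{span}

\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumptions}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}

\title{A short proof of the convergence rates for the\\ iterated Golub-Kahan-Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bianchi, Donatelli, Furch\`i, and Reichel base their analysis of the iterated Golub-Kahan-Tikhonov method on a convergence rate theorem for $i$-times iterated Tikhonov regularization with a perturbed and projected operator. The theorem assumes a source condition $\xd=(T^*T)^\nu w$ with $0\le\nu\le1$. For $i>1$, it also assumes that the regularization parameter is small compared with the positive eigenvalues of the projected problem if $0<\nu<1$, and that $w$ lies in an eigenspace of $T^*T$ if $\nu=1$.

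This paper gives a short proof of the theorem under these hypotheses. All cases follow from one two-sided error estimate, and only the spectral theorem and the L\"owner-Heinz inequality are quoted. The same estimate yields the rates for the Golub-Kahan method on a fixed discretization, with explicit constants. We also show that the eigenspace cannot be replaced by a sum of two eigenspaces, and we give a modified bound that is valid for finite sums.
\end{abstract}

\section{Introduction}
Consider the equation
\begin{equation}\label{eq}
Tx=y,\qquad y\in\Range(T),
\end{equation}
where $T\colon\mathcal X\to\mathcal Y$ is a bounded linear operator between real Hilbert spaces, and let $\xd$ be its solution of minimal norm. When the range of $T$ is not closed, $\xd$ is not a continuous function of $y$, and regularization is needed to recover it from noisy data $y^\delta$. In large-scale computations the operator is inexact as well, since it is first discretized and then replaced by a matrix of low rank.

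The iterated Golub-Kahan-Tikhonov (iGKT) method of Bianchi, Donatelli, Furch\`i, and Reichel \cite{igkt} obtains this matrix by partial bidiagonalization and applies $i$ steps of iterated Tikhonov regularization to it. The regularization parameter is determined by the rule of Raus \cite{raus} and Gfrerer \cite{gfrerer}, in a form that accounts for the operator error and goes back to Neubauer \cite{neubauer}. The main theoretical result of \cite{igkt} is Theorem~A.4, which gives convergence rates in a general Hilbert space setting. It revises a theorem on the iterated Arnoldi-Tikhonov method in \cite{iat}. Its counterparts for the iGKT method are \cite[Proposition~5 and Corollary~6]{igkt}.

The proof in \cite{igkt} has three stages. Rates are first derived for an auxiliary parameter, which is defined implicitly in terms of the unknown source element. This stage uses lemmas from \cite{iat,engl,king}. The rates are then transferred to the computable parameter by the argument of \cite[Proposition~3.4]{neubauer} and another lemma from \cite{iat}. Finally, a monotonicity result from \cite{iat} is invoked to remove a factor $2i+1$ from the admissible constants.

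Our aim is to replace these stages with a direct argument. We bound the error of the computed solution from above by a quantity that depends on a free parameter $t>0$, and from below in terms of the computed parameter (Lemma~\ref{lem:main}). Each rate then results from a choice of $t$. No implicit equation other than the parameter choice rule occurs, and none of the lemmas mentioned above is used.

The ingredients of Lemma~\ref{lem:main} have a history. Upper bounds of this kind are known as quasi-optimality or oracle inequalities; see Raus and H\"amarik \cite{rh07}, and \cite{rh12} for noisy operators. Determining the sign of the derivative of the error is the idea behind the monotone error rule \cite{th99,hkprt}, and it also is used in \cite[Proposition~A.1]{igkt}. The lower bound is a variant of a standard estimate; see, e.g., Jin and Math\'e \cite[Lemma~3.1]{jm}. Our contribution is the derivation of the whole theorem from these two bounds, together with an example that shows how far its eigenspace hypothesis can be relaxed.

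Section~\ref{sec:pre} fixes the notation and the assumptions. Section~\ref{sec:conv} states and proves the theorem, Section~\ref{sec:igkt} treats the iGKT method, and Section~\ref{sec:end} contains concluding remarks. The example is given in the appendix.

\section{Preliminaries}\label{sec:pre}
The number of iterations $i\ge1$ is fixed throughout.

\subsection{Iterated Tikhonov regularization}
For a bounded linear operator $A\colon\mathcal X\to\mathcal Y$, an element $z\in\mathcal Y$, and $t>0$, introduce the positive contractions
\[
S_t\coloneqq t(A^*A+tI)^{-1},\qquad R_t\coloneqq t(AA^*+tI)^{-1},
\]
and define
\begin{equation}\label{def}
x_t\coloneqq\sum_{k=1}^i t^{k-1}(A^*A+tI)^{-k}A^*z,\qquad d(t)\coloneqq\|R_t^{i+1/2}z\|.
\end{equation}
Summing the geometric series gives $x_t=A^*g_t(AA^*)z$ with
\[
g_t(\lambda)=\frac1\lambda\Bigl(1-\frac{t^i}{(t+\lambda)^i}\Bigr),\qquad
\partial_tg_t(\lambda)=-\frac{i\,t^{i-1}}{(t+\lambda)^{i+1}}.
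\]
Hence, with a prime denoting the derivative with respect to $t$,
\begin{equation}\label{id}
z-Ax_t=R_t^iz,\qquad x_t'=-it^{-2}A^*R_t^{i+1}z.
\end{equation}
The spectral theorem shows that $d$ is nondecreasing and that
\begin{equation}\label{spec}
\|R_t^{1/2}A\|\le\sqrt t,\qquad \|S_tA^*\|\le\tfrac12\sqrt t.
\end{equation}
If $0\ne z\in\Range(A)$, then $d$ increases strictly and continuously from $0$ to $\|z\|$. In this case, the equation $d(\alpha)=\eps$ has exactly one solution $\alpha>0$ for each $\eps\in(0,\|z\|)$.

\subsection{Projection and parameter choice}
\begin{ass}\label{ass}
The orthogonal projectors $Q_m$ onto finite-dimensional subspaces $W_m\subset\mathcal Y$ converge pointwise to the identity on $\overline{\Range(T)}$. The bounded operator $T_h$ and the data $y^\delta$ satisfy
\[
\|Q_m(T-T_h)\|\le h,\qquad\|Q_m(y-y^\delta)\|\le\delta.
\]
The constants $C\ge1$ and $E\ge\|\xd\|$ are fixed, and $\eps\coloneqq Eh+C\delta>0$. With $T_{h,m}\coloneqq Q_mT_h$, the parameter $\alpha>0$ solves
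\begin{equation}\label{rule}
\alpha^{2i+1}\bigl\langle(T_{h,m}T_{h,m}^*+\alpha I)^{-2i-1}Q_my^\delta,Q_my^\delta\bigr\rangle=\eps^2.
\end{equation}
\end{ass}

For $A=T_{h,m}$ and $z=Q_my^\delta$, equation \eqref{rule} reads $d(\alpha)=\eps$. The computed solution is the corresponding element $x_\alpha$ in \eqref{def}, and we denote it by $x_{\alpha,m,i}^{\delta,h}$ as in \cite{igkt}. Equation \eqref{rule} is the rule used in the main text of \cite{igkt}. In Theorem~A.4 there, it is written as a squared norm with the exponent $-2i+1$, which should read $-(2i+1)/2$. That theorem also assumes $W_m\subset\overline{\Range(T)}$ and $\Range(T_{h,m})=W_m$. The latter condition and $\eps<\|Q_my^\delta\|$ make \eqref{rule} uniquely solvable, and we have no other use for these conditions.

Let $T_m\coloneqq Q_mT$, let $\mu_m$ be the smallest positive eigenvalue of $T_m^*T_m$, and set $\gamma_m\coloneqq\|(I-Q_m)T\|$. The operator
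\[
D_m\coloneqq T^*T-T_m^*T_m=T^*(I-Q_m)T
\]
satisfies, for every $u\in\mathcal X$,
\begin{equation}\label{D}
0\le D_m\le\gamma_m^2I,\qquad \|D_mu\|\le\gamma_m\|(I-Q_m)Tu\|,\qquad \lim_{m\to\infty}D_mu=0.
\end{equation}
We will use the L\"owner-Heinz inequality: if $P_1$ and $P_2$ are bounded self-adjoint operators with $0\le P_1\le P_2$, then $P_1^\nu\le P_2^\nu$ for $0<\nu<1$; see, e.g., \cite{pedersen}.

\section{Convergence analysis}\label{sec:conv}

\subsection{A two-sided error estimate}
\begin{lem}\label{lem:main}
Let $A,A_0\colon\mathcal X\to\mathcal Y$ be bounded linear operators, and let $x\in\mathcal X$ and $z\in\mathcal Y$ satisfy
\[
\|z-Ax\|\le\eta\le\eps,\qquad\|A-A_0\|\,\|x\|\le\eps.
\]
Set $M_t\coloneqq t(A_0^*A_0+tI)^{-1}$. If $\alpha>0$ and $d(\alpha)=\eps$, then
\begin{equation}\label{two}
\frac{\eps-\eta}{\sqrt\alpha}\le\|x-x_\alpha\|\le\|M_t^ix\|+\frac{4i\eps}{\sqrt t}\qquad\text{for all }t>0.
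\end{equation}
\end{lem}

\begin{proof}
Let $r\coloneqq z-Ax$. By \eqref{id}, $R_t^iz=A(x-x_t)+r$. Apply $R_t^{1/2}$ with $t=\alpha$ and use \eqref{spec} to obtain $\eps\le\sqrt\alpha\,\|x-x_\alpha\|+\eta$. This is the lower bound.

For $s\ge\alpha$ we have $d(s)\ge\eps\ge\eta$, and \eqref{id} gives
\[
\frac12\frac{\mathrm d}{\mathrm ds}\|x-x_s\|^2=\frac{i}{s^2}\langle R_s^iz-r,R_s^{i+1}z\rangle\ge\frac{i}{s^2}\,d(s)\bigl(d(s)-\eta\bigr)\ge0.
\]
For $s\le\alpha$ we have $d(s)\le\eps$, and \eqref{id} and \eqref{spec} give $\|x_s'\|\le i\eps s^{-3/2}$. Integrating between $\alpha$ and $t$, in either order, yields
\begin{equation}\label{cmp}
\|x-x_\alpha\|\le\|x-x_t\|+\frac{2i\eps}{\sqrt t}\qquad\text{for all }t>0.
\end{equation}
To bound $\|x-x_t\|$, we use the identities
\[
x-x_t=S_t^ix-\frac1t\sum_{k=1}^iS_t^kA^*r,\qquad
S_t-M_t=\frac1t\,S_t\bigl[A^*(A_0-A)+(A_0-A)^*A_0\bigr]M_t.
\]
The second bound in \eqref{spec}, applied to $A$ and to $A_0$, shows that $\|S_t-M_t\|\le\|A-A_0\|/\sqrt t$. Since $S_t$ and $M_t$ are contractions, $\|S_t^i-M_t^i\|\le i\|S_t-M_t\|$. Therefore
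\[
\|x-x_t\|\le\|M_t^ix\|+\frac{i\eps}{\sqrt t}+\frac{i\eta}{2\sqrt t},
\]
and the upper bound follows from \eqref{cmp}.
\end{proof}

\subsection{Convergence rates}
In the remainder of this section we take $A=T_{h,m}$, $A_0=T_m$, $x=\xd$, and $z=Q_my^\delta$, so that $M_t=t(T_m^*T_m+tI)^{-1}$. Since
\[
z-A\xd=Q_m(y^\delta-y)+Q_m(T-T_h)\xd,
\]
Assumptions~\ref{ass} imply the hypotheses of Lemma~\ref{lem:main} with $\eta=h\|\xd\|+\delta$. It remains to estimate $\|M_t^i\xd\|$, which involves neither $T_h$ nor $y^\delta$, and to choose $t$. The quantity $b$ in the next lemma is the one considered in \cite[Lemma~A.2]{igkt}.

\begin{lem}\label{lem:bias}
Let $\xd=(T^*T)^\nu w$ with $w\in\ker(T)^\perp$ and $0\le\nu<1$. Define $\Gamma_m\coloneqq0$ if $\nu=0$, and $\Gamma_m\coloneqq\gamma_m^{2\nu}\|w\|$ otherwise. Then
\[
\|M_t^i\xd\|\le t^{i\nu}b(t,m)+\Gamma_m,\qquad\text{where}\quad b(t,m)\coloneqq t^{-i\nu}\|M_t^i(T_m^*T_m)^\nu w\|.
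\]
Moreover, $b(t,m)\to0$ in each of the following situations:
\begin{itemize}
\item[(a)] $\nu=0$ or $i=1$, and $t\to0$, $m\to\infty$;
\item[(b)] $\nu>0$ and $t=o\bigl(\mu_m^{\frac{i-\nu}{i(1-\nu)}}\bigr)$.
\end{itemize}
\end{lem}

\begin{proof}
The inequality is trivial for $\nu=0$. For $\nu>0$, it follows from
\[
(T_m^*T_m)^\nu\le(T^*T)^\nu\le(T_m^*T_m+\gamma_m^2I)^\nu\le(T_m^*T_m)^\nu+\gamma_m^{2\nu}I,
\]
which holds by \eqref{D}, the L\"owner-Heinz inequality, and the subadditivity of $\lambda\mapsto\lambda^\nu$.

Now $b(t,m)=\|\phi(T_m^*T_m)w\|$ with $\phi(\lambda)=t^{i(1-\nu)}\lambda^\nu(t+\lambda)^{-i}$. In situation (a), we have $\phi(\lambda)\le1$ and $\lambda\phi(\lambda)\le t^{1-\nu}\lambda^\nu$. Writing $w=(w-T^*Tu)+D_mu+T_m^*T_mu$ for an arbitrary $u\in\mathcal X$, we get
\[
b(t,m)\le\|w-T^*Tu\|+\|D_mu\|+t^{1-\nu}\|T\|^{2\nu}\|u\|.
\]
The last two terms tend to zero. The first one can be made arbitrarily small, because $\Range(T^*T)$ is dense in $\ker(T)^\perp$. In situation (b), we have $\phi(0)=0$ and $\phi(\lambda)\le t^{i(1-\nu)}\mu_m^{\nu-i}$ for $\lambda\ge\mu_m$, and this bound tends to zero.
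\end{proof}

The following result contains \cite[Theorem~A.4]{igkt}, where $C>1$ and $E>\|\xd\|$ are required in all cases. The operator $T$ and the element $w$ are fixed, and limits are taken along any sequence of data that satisfy Assumptions~\ref{ass}.

\begin{teo}\label{main}
Let Assumptions~\ref{ass} hold, and let $\xd=(T^*T)^\nu w$ with $w\in\ker(T)^\perp$ and $0\le\nu\le1$. If $i>1$ and $0<\nu<1$, assume that $C>1$, $E>\|\xd\|$, and
\begin{equation}\label{small}
\alpha=o\Bigl(\mu_m^{\frac{i-\nu}{i(1-\nu)}}\Bigr).
\end{equation}
If $i>1$ and $\nu=1$, assume that $w$ belongs to an eigenspace of $T^*T$. Then, as $h,\delta\to0$ and $m\to\infty$,
\[
\|\xd-x_{\alpha,m,i}^{\delta,h}\|=
\begin{cases}
o(1)&\text{if }\nu=0,\\[2pt]
o\bigl((h+\delta)^{\frac{2i\nu}{2i\nu+1}}\bigr)+O(\gamma_m^{2\nu}\|w\|)&\text{if }0<\nu<1,\\[2pt]
O\bigl((h+\delta)^{\frac{2i}{2i+1}}\bigr)+O(\gamma_m\|(I-Q_m)Tw\|)&\text{if }\nu=1.
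\end{cases}
\]
\end{teo}

\begin{proof}
Denote the left-hand side by $e$, and note that $\eps=O(h+\delta)$.

Let first $\nu<1$. Fix $N>0$ and set $t_0\coloneqq N\eps^{2/(2i\nu+1)}$. If $\nu=0$ or $i=1$, choose $t\coloneqq t_0$. Otherwise, $\theta\coloneqq1-\max\{1/C,\|\xd\|/E\}$ is positive and $\eps-\eta\ge\theta\eps$, and we choose
\[
t\coloneqq\min\{t_0,(8i/\theta)^2\alpha\}.
\]
In both cases $b(t,m)\to0$, by Lemma~\ref{lem:bias} and \eqref{small}. If $t<t_0$, then the lower bound in \eqref{two} gives $4i\eps/\sqrt t=\theta\eps/(2\sqrt\alpha)\le e/2$. Thus, whether $t<t_0$ or $t=t_0$, the upper bound in \eqref{two} and Lemma~\ref{lem:bias} yield
\[
e\le t_0^{i\nu}b(t,m)+\Gamma_m+\frac{4i\eps}{\sqrt{t_0}}+\frac e2,
\]
that is,
\[
e-2\Gamma_m\le\bigl(2N^{i\nu}b(t,m)+8iN^{-1/2}\bigr)\,\eps^{\frac{2i\nu}{2i\nu+1}}.
\]
The factor in parentheses tends to $8iN^{-1/2}$, and $N$ is arbitrary. This proves the first two estimates.

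Let now $\nu=1$, and set $w_0\coloneqq\xd$ and $w_1\coloneqq w$. If $i>1$, then $T^*Tw=\lambda w$ for some $\lambda>0$, because $w\perp\ker(T)$, and we set $w_j\coloneqq\lambda^{1-j}w$ for $2\le j\le i$. Then $w_{j-1}=T^*Tw_j=T_m^*T_mw_j+D_mw_j$ for $1\le j\le i$. Since $M_tT_m^*T_m=t(I-M_t)$, it follows that
\[
\|M_t^kw_{j-1}\|\le t\|M_t^{k-1}w_j\|+\|D_mw_j\|\qquad\text{for }k\ge1.
\]
Apply this inequality $i$ times, starting from $\|M_t^iw_0\|$. Then \eqref{two} with $t=\eps^{2/(2i+1)}$ and \eqref{D} give
\begin{equation}\label{chain}
e\le(\|w_i\|+4i)\,\eps^{\frac{2i}{2i+1}}+\gamma_m\sum_{j=1}^i\eps^{\frac{2(j-1)}{2i+1}}\|(I-Q_m)Tw_j\|.
\end{equation}
Each $w_j$ is a fixed multiple of $w$, and the third estimate follows.
\end{proof}

\begin{rmk}\label{rmk:sum}
For $\nu=1$ and $i>1$, the hypothesis in \cite[Theorem~A.4]{igkt} is that $w$ lies in a finite-dimensional eigenspace of $T^*T$. This case is covered by Theorem~\ref{main}. The last remark in the appendix of \cite{igkt} suggests a wider reading, in which $w$ is a finite sum of eigenvectors for different eigenvalues. Under that reading the third estimate is false, as Example~\ref{ex} shows. However, the derivation of \eqref{chain} only uses the relations $w_{j-1}=T^*Tw_j$, which can be satisfied whenever $w\in\Range((T^*T)^{i-1})$. For all such $w$, and in particular for finite sums of eigenvectors with positive eigenvalues, we obtain
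\[
\|\xd-x_{\alpha,m,i}^{\delta,h}\|=O\bigl((h+\delta)^{\frac{2i}{2i+1}}\bigr)+O(\gamma_m\|(I-Q_m)Tw\|)+O\bigl((h+\delta)^{\frac{2}{2i+1}}\gamma_m^2\bigr).
\]
The results of \cite{igkt} for matrices are not affected; see Corollary~\ref{coro}.
\end{rmk}

\section{The iterated Golub-Kahan-Tikhonov method}\label{sec:igkt}

\subsection{Definition of the method}
In this section, $T_n\in\R^{n_1\times n_2}$ is a nonzero matrix that discretizes $T$, and $\xd_n$ is the minimal norm solution of the consistent system $T_nx_n=y_n$. The available data satisfy $\|y_n-y_n^\delta\|_2\le\delta$. As in \cite{igkt}, we identify coefficient vectors with elements of $\mathcal X$ and assume that
\begin{equation}\label{H}
\|\xd-\xd_n\|_{\mathcal X}\le f(n),\qquad\|x_n\|_{\mathcal X}\le c_{\max}\|x_n\|_2\quad\text{for all }x_n\in\R^{n_2}.
\end{equation}

Carrying out $\ell$ steps of Golub-Kahan bidiagonalization with initial vector $y_n^\delta$ produces a bidiagonal matrix $B_{\ell+1,\ell}$ and matrices $U_{\ell+1}$ and $V_\ell$ with orthonormal columns. Let
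\[
T_n^{(\ell)}\coloneqq U_{\ell+1}B_{\ell+1,\ell}V_\ell^*,\qquad\|T_n-T_n^{(\ell)}\|_2\le h_\ell,
\]
and let $\mathcal R_\ell$ be the orthogonal projector onto $\Range(T_n^{(\ell)})$. The iGKT solution $x_{\alpha,n,i}^{\delta,\ell}$ is the element $x_\alpha$ in \eqref{def} for $A=T_n^{(\ell)}$ and $z=\mathcal R_\ell y_n^\delta$, with $\alpha>0$ determined by
\begin{equation}\label{rulegk}
d(\alpha)=\eps\coloneqq Eh_\ell+C\delta>0.
\end{equation}
Inserting the singular value decomposition of $B_{\ell+1,\ell}$ turns \eqref{rulegk} into the equation solved in \cite{igkt}.

\subsection{Convergence results}
Here we can compare $T_n^{(\ell)}$ directly with $T_n$, so no projection error appears.

\begin{prop}\label{prop}
Let $C\ge1$ and $E\ge\|\xd_n\|_2$, and let $\alpha>0$ solve \eqref{rulegk}. If $\xd_n=(T_n^*T_n)^\kappa u$ with $0<\kappa\le i$ and $\|u\|_2\le\rho$ for some $\rho>0$, then
\[
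\|\xd_n-x_{\alpha,n,i}^{\delta,\ell}\|_2\le(4i+1)\,\rho^{\frac1{2\kappa+1}}\,\eps^{\frac{2\kappa}{2\kappa+1}}.
\]
\end{prop}

\begin{proof}
The vector $z-A\xd_n=\mathcal R_\ell\bigl(y_n^\delta-y_n+(T_n-A)\xd_n\bigr)$ has norm at most $\delta+h_\ell\|\xd_n\|_2\le\eps$. Hence Lemma~\ref{lem:main} applies with $A_0=T_n$ and $x=\xd_n$. Since $t^i\lambda^\kappa/(t+\lambda)^i\le t^\kappa$ for $\lambda\ge0$, we have $\|M_t^i\xd_n\|_2\le t^\kappa\rho$. Take $t=(\eps/\rho)^{2/(2\kappa+1)}$ in \eqref{two}.
\end{proof}

\begin{coro}\label{coro}
Fix $n$, $C\ge1$, and $E\ge\|\xd_n\|_2$, and let $\alpha>0$ solve \eqref{rulegk}. Then
\begin{equation}\label{fin}
\|\xd_n-x_{\alpha,n,i}^{\delta,\ell}\|_2=O\bigl((h_\ell+\delta)^{\frac{2i}{2i+1}}\bigr).
\end{equation}
If, moreover, \eqref{H} holds and $h_\ell=O(\delta)$, then
\[
\|\xd-x_{\alpha,n,i}^{\delta,\ell}\|_{\mathcal X}\le f(n)+O\bigl(\delta^{\frac{2i}{2i+1}}\bigr).
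\]
The implied constants depend on $n$.
\end{coro}

\begin{proof}
In finite dimensions, $\xd_n\in\ker(T_n)^\perp=\Range((T_n^*T_n)^i)$. Thus Proposition~\ref{prop} applies with $\kappa=i$. The second estimate follows from \eqref{H} and the triangle inequality.
\end{proof}

For $0\le\nu<1$, the right-hand side of \eqref{fin} is $o((h_\ell+\delta)^{2i\nu/(2i\nu+1)})$ as $h_\ell+\delta\to0$. Taking $C=1$ and $E=\|\xd_n\|_2$, we therefore recover all three cases of \cite[Proposition~5]{igkt}, as well as \cite[Corollary~6]{igkt}. The proofs use no property of $T_n^{(\ell)}$ other than $\|T_n-T_n^{(\ell)}\|_2\le h_\ell$, so they apply to the iterated Arnoldi-Tikhonov method of \cite{iat} as well.

\section{Conclusion}\label{sec:end}
Under the hypotheses of \cite[Theorem~A.4]{igkt}, the convergence rates follow from the estimate \eqref{two} and a choice of its free parameter. The lower bound in \eqref{two} enters the proof only in the case $i>1$, $0<\nu<1$, and this is the only case in which we need $C>1$ and $E>\|\xd\|$. For a fixed discretization, the upper bound alone gives the rates of the iGKT method.

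\appendix
\section{Appendix}
We show that, for $i\ge2$, the third estimate of Theorem~\ref{main} can fail when $w$ is a sum of two eigenvectors. The example is not needed for the proofs above. Like Seidman's nonconvergence example \cite{seidman}, it relies on projected solutions that are unbounded.

\begin{exmp}\label{ex}
Let $i\ge2$, $C>1$, and $\mathcal X=\mathcal Y=\ell^2$ with the standard basis $\{e_k\}$. Define $Te_k\coloneqq e_k/k$ and $G\coloneqq T^2$, and set
\[
w\coloneqq e_1+2e_2,\qquad v\coloneqq Tw=e_1+e_2,\qquad\xd\coloneqq T^*Tw,\qquad y=T\xd=Gv.
\]
We use the exact operator and data, $T_h=T$ and $y^\delta=y$, with $h=0$ and any $E>\|\xd\|$. For $m\ge3$, let
\[
q_m\coloneqq e_1-e_2+me_m+m^{-1}e_{m^3},\qquad W_m\coloneqq\spn\{e_1,\dots,e_{m^3}\}\cap q_m^\perp.
\]
Since $\|q_m\|\ge m$, we have $Q_me_k\to e_k$ for each $k$, so $Q_m\to I$ pointwise. Also, $W_m\subset\Range(T)$ and $\Range(T_m)=W_m$. Finally, $v\in W_m$, and therefore $(I-Q_m)Tw=0$. The third estimate of Theorem~\ref{main} would thus bound the error by $O(\delta^{2i/(2i+1)})$.

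The restriction $G_m$ of $Q_mG$ to $W_m$ is positive definite with $\|G_m\|\le1$, and $z=Q_my=G_mv$. From $\langle G^{-1}v,q_m\rangle=-3$ and $\langle G^{-1}q_m,q_m\rangle=2m^4+5$, we see that
\[
p_m\coloneqq G^{-1}\Bigl(v+\frac{3}{2m^4+5}\,q_m\Bigr)
\]
belongs to $W_m$ and satisfies $G_mp_m=v$. Its coefficient of $e_{m^3}$ is $3m^5/(2m^4+5)\ge m$. Since $i-1/2\ge1$, it follows that
\[
\lim_{t\to0}\frac{d(t)}{t^{i+1/2}}=\|G_m^{1/2-i}v\|\ge\|G_m^{-1}v\|=\|p_m\|\ge m.
\]
Choose $\alpha_m\in(0,1/m)$ with $d(\alpha_m)\ge\frac m2\alpha_m^{i+1/2}$, and set $\delta\coloneqq d(\alpha_m)/C$. Then $\alpha_m$ is the unique solution of \eqref{rule}, and \eqref{spec} gives $\eps=C\delta\le\sqrt{\alpha_m}\,\|\xd\|\to0$. The lower bound in Lemma~\ref{lem:main}, which here holds with $\eta=0$, yields
\[
\|\xd-x_{\alpha_m,m,i}^{\delta,0}\|\ge\frac{\eps}{\sqrt{\alpha_m}}\ge\Bigl(\frac m2\Bigr)^{\frac1{2i+1}}(C\delta)^{\frac{2i}{2i+1}}.
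\]
Hence the error is not $O(\delta^{2i/(2i+1)})$ as $m\to\infty$.
\end{exmp}

\begin{thebibliography}{99}
\bibitem{igkt} D.~Bianchi, M.~Donatelli, D.~Furch\`i, and L.~Reichel, The iterated Golub-Kahan-Tikhonov method, arXiv:2507.12307, 2025. Statement numbers refer to the version with an appendix.

\bibitem{iat} D.~Bianchi, M.~Donatelli, D.~Furch\`i, and L.~Reichel, Convergence analysis and parameter estimation for the iterated Arnoldi-Tikhonov method, \emph{Numer. Math.} 157 (2025), 749--779.

\bibitem{engl} H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.

\bibitem{gfrerer} H.~Gfrerer, An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates, \emph{Math. Comp.} 49 (1987), 507--522.

\bibitem{hkprt} U.~H\"amarik, U.~Kangro, R.~Palm, T.~Raus, and U.~Tautenhahn, Monotonicity of error of regularized solution and its use for parameter choice, \emph{Inverse Probl. Sci. Eng.} 22 (2014), 10--30.

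\bibitem{jm} Q.~Jin and P.~Math\'e, Oracle inequality for a statistical Raus-Gfrerer type rule, arXiv:1206.3101, 2012.

\bibitem{king} J.~T. King and A.~Neubauer, A variant of finite-dimensional Tikhonov regularization with a-posteriori parameter choice, \emph{Computing} 40 (1988), 91--109.

\bibitem{neubauer} A.~Neubauer, An a posteriori parameter choice for Tikhonov regularization in the presence of modeling error, \emph{Appl. Numer. Math.} 4 (1988), 507--519.

\bibitem{pedersen} G.~K. Pedersen, Some operator monotone functions, \emph{Proc. Amer. Math. Soc.} 36 (1972), 309--310.

\bibitem{raus} T.~Raus, On the discrepancy principle for the solution of ill-posed problems with non-selfadjoint operators (in Russian), \emph{Acta Comment. Univ. Tartuensis} 715 (1985), 12--20.

\bibitem{rh07} T.~Raus and U.~H\"amarik, On the quasioptimal regularization parameter choices for solving ill-posed problems, \emph{J. Inverse Ill-Posed Probl.} 15 (2007), 419--439.

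\bibitem{rh12} T.~Raus and U.~H\"amarik, On the quasi-optimal rules for the choice of the regularization parameter in case of a noisy operator, \emph{Adv. Comput. Math.} 36 (2012), 221--233.

\bibitem{seidman} T.~I. Seidman, Nonconvergence results for the application of least-squares estimation to ill-posed problems, \emph{J. Optim. Theory Appl.} 30 (1980), 535--547.

\bibitem{th99} U.~Tautenhahn and U.~H\"amarik, The use of monotonicity for choosing the regularization parameter in ill-posed problems, \emph{Inverse Problems} 15 (1999), 1487--1505.
\end{thebibliography}

\end{document}
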